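# Sharp Bounds on Forgetting for Online Continual Learning with Convex Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

An online continual learner sees each sample once, and training on a new task can undo what it learned before. Cao, Cheng and Shen (2026) bounded this forgetting for single-pass Shuffle SGD on smooth convex tasks and left matching lower bounds open. We determine the worst-case forgetting in their model up to absolute constants. The result covers every stepsize $\gamma\le 1/L$, every number of tasks $T\ge2$, every sample size $n\ge2$ and every condition number in $[2,\infty]$. In the strongly convex case, it replaces a bound that can be exponential in $T$ by one that is uniform in $T$ and $n$. In the general convex case, the weight of a task gap is of order $\log(1+\gamma Ln)$, and the logarithm is necessary. For noiseless convex tasks with unrestricted initial distance, we also find the exact dependence of the worst case on all pairwise task gaps. The resulting ordering coefficients are negative for early pairs of tasks.

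## 1 Introduction

In online continual learning (OCL), tasks arrive one after another and every sample is used for a single update. The main obstacle is catastrophic forgetting (McCloskey and Cohen, 1989). A theory of forgetting should explain how it depends on the amount of data per task, on the similarity of the tasks and on their order.

Cao et al. (2026) studied these questions for Shuffle SGD with $L$-smooth, $\mu$-strongly convex or convex losses. Their strongly convex bound multiplies errors by $4(1-\gamma\mu)^n$ at each task, so it can grow exponentially in $T$. Its variance term is unbounded in $n$. Their general convex bound requires $\gamma\le1/(\sqrt2Ln)$ and is at least quadratic in $T$ for equidistant tasks. Without lower bounds, one cannot tell which of these effects belong to the algorithm.

Our main result, Theorem 3, gives matching upper and lower bounds. Suppose that the task optima are within distance $D$ of each other and that the gradient variance at each optimum is at most $\sigma_*^2$. The conclusions for the three factors are as follows.

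1. *Data amount.* Under strong convexity, forgetting is always $O(LD^2/\mu+\gamma\sigma_*^2/\mu)$, and we find its order for every $n$. Without strong convexity, the task-gap part on a long stream has order $TD^2\log(1+\gamma Ln)$.
2. *Task similarity.* In the noiseless convex worst case, the gap between positions $i<j$ has weight exactly proportional to $1-\sum_{l=j}^{T-1}1/l$. A larger gap between early tasks can therefore reduce forgetting.
3. *Task ordering.* In the same worst case, the second of two similar tasks should come last. This reverses the ranking given by the general convex bound of Cao et al.

We make three contributions. First, we prove upper bounds that are never larger than those of Cao et al. and that hold for all $\gamma\le1/L$ (Theorems 1 and 2). Second, we construct task streams that match them in the worst case (Theorem 3). Third, we solve the convex worst case for each fixed configuration of task optima (Theorem 4).

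## 2 Related work

**Theoretical analysis of forgetting.** Evron et al. (2022) analyze jointly realizable linear regression through alternating projections. Lin et al. (2023) compute parameter-distance forgetting exactly for Gaussian linear models. Cai and Diakonikolas (2025) and Schliserman and Koren (2026) obtain guarantees on the loss from last-iterate convergence, for cyclic and random task orders respectively. Zheng et al. (2026) use algorithmic stability to bound population-loss forgetting for Lipschitz losses, with a term that depends on the trajectory. Madden et al. (2020) bound the distance to the current minimizer of a time-varying objective.

**Shuffle SGD.** Mishchenko et al. (2020) introduced the shuffling variance and the shifted comparison points that we use. Liu (2026) proved sharp function-value rates for the averaged iterate on one convex objective, with noise level $\min\{1,\gamma Ln\}\gamma\sigma_*^2$. Chen and Zhang (2026) treat the last iterate. We control sampling bias with the permutation coupling of Nagaraj et al. (2019), in the form used by Liu. We also use earlier iterates as comparison points, as do Shamir and Zhang (2013) and Chen and Zhang.

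Our noise lower bounds build on the quadratic example of Safran and Shamir (2020) and on the piecewise quadratic examples of Rajput et al. (2020) and Cha et al. (2023). Our logarithmic lower bound combines slowly rotating constraints, as in Evron et al. (2022), with geometrically spaced curvatures, as in the path-length examples of Gupta et al. (2021).

**Task similarity and task ordering.** In linear models, Lin et al. (2023) found that gap coefficients can be negative. Li and Hiratani (2025) found that atypical tasks should come early. Theorem 4 establishes worst-case counterparts of both effects for smooth convex losses.

**Comparison with prior analyses.** The closest work is Cao et al. (2026), whose algorithm and forgetting measure we keep. Sharper single-objective results can improve their variance terms, but do not determine the effect of changing optima. For that we bound how far an epoch can move the model in terms of its progress toward the current optimum (Proposition 2), and we show that the bound has the right order.

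## 3 Preliminaries

**Problem setting.** There are $T\ge2$ tasks with $n\ge2$ samples each. Task $t$ has objective $f_t=\frac1n\sum_{i=1}^nf_{t,i}$ on a Euclidean space, and $w_t^*$ is a fixed minimizer of $f_t$. Write $\Delta_{i,j}=\|w_i^*-w_j^*\|^2$.

**Assumption 1.** Each $f_{t,i}$ is $L$-smooth and $\mu$-strongly convex, where $0\le\mu\le L$. The general convex case is $\mu=0$.

**Assumption 2.** For each $t$, $\frac1n\sum_i\|\nabla f_{t,i}(w_t^*)\|^2\le\sigma_*^2$.

Let $\sigma_S^2$ be the largest shuffling variance of the tasks (Appendix A). It satisfies $\sigma_S^2\le\gamma Ln\sigma_*^2/4$.

**Learning procedure.** Start at $w_0=0$. On task $t$, draw an independent uniform permutation of the samples. Starting from $w_{t-1}$, take one gradient step of size $\gamma$ on each sample in that order, and call the result $w_t$. Expectations are over the permutations. Assumptions 1 and 2 and the condition $0<\gamma\le1/L$ are in force throughout.

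**Performance evaluation.** With $K_i(w)=\|w-w_i^*\|^2$, the final forgetting is
$$F_T=\frac1{T-1}\sum_{i=1}^{T-1}\bigl(K_i(w_T)-K_i(w_i)\bigr).$$

We use the abbreviations
$$\tau=\gamma Ln,\qquad m=\gamma\mu n,\qquad a=(1-\gamma\mu)^n,\qquad s=\gamma\sqrt n\,\sigma_*,$$
$$\Lambda=\min\{\tau,\log_2(1+\tau)\},\qquad N=\max\{1,1/m\},\qquad H=\min\{T,N\},$$
with $1/0=\infty$. Thus $\Lambda=\tau$ for $\tau\le1$, and $\Lambda=\log_2(1+\tau)$ otherwise. Roughly, $H$ counts the recent tasks that can still influence $w_T$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide only absolute constants.

## 4 Theoretical Results

We begin with two estimates for a single task. Define
$$V=\gamma^2\min\{2\sigma_S^2,14\sigma_*^2\}\sum_{k=0}^{n-1}(1-\gamma\mu)^k,\qquad
(B,U)=\begin{cases}(\tau,\ \tau s^2/4),&\tau\le1,\\ (20\Lambda,\ 28s^2),&\tau>1.\end{cases}$$
The bound on $\sigma_S^2$ gives
$$V\le2U,\qquad V\le14\min\{1,\tau\}\min\{1,1/m\}\,s^2.\tag{1}$$

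**Proposition 1.** $\mathbb E\|w_t-w_t^*\|^2\le a\,\mathbb E\|w_{t-1}-w_t^*\|^2+V$.

The $\sigma_S$ branch of this bound is due to Mishchenko et al. (2020). The other branch adapts the coupling of Liu (2026). The next estimate is the main new ingredient of the upper bounds.

**Proposition 2.** If $\tau>1$, then
$$\mathbb E\|w_t-w_t^*\|^2+\frac{\mathbb E\|w_t-w_{t-1}\|^2}{20\log_2(1+\tau)}\le\mathbb E\|w_{t-1}-w_t^*\|^2+28s^2.$$

Forgetting concerns distances to earlier optima, so we transfer these estimates to an arbitrary deterministic reference point $u$.

**Lemma 1.** The recursion
$$\mathbb E\|w_t-u\|^2\le\rho\,\mathbb E\|w_{t-1}-u\|^2+\beta\|w_t^*-u\|^2+v$$
holds for each of the following triples:

(a) $\rho=(1+\epsilon)^2a$, $\ \beta=(1+1/\epsilon)\bigl(1+(1+\epsilon)a\bigr)$, $\ v=(1+\epsilon)V$, for any $\epsilon\in(0,1]$;

(b) $\rho=(3+a)/4$, $\ \beta=3B$, $\ v=2U$.

**Lemma 2.** $\mathbb E\|w_t-u\|^2\le\mathbb E\|w_{t-1}-u\|^2+B\|w_t^*-u\|^2+U$.

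These recursions give two bounds that apply to every task stream.

**Theorem 1.** For any triple in Lemma 1, put $c_{i,j}=\beta\bigl[\rho^{T-j}+(\rho^{T-i}-\rho^{j-i})_+\bigr]$. Then
$$\mathbb E F_T\le\frac1{T-1}\sum_{i=1}^{T-1}\Bigl\{(\rho^T-\rho^i)_+\|w_i^*\|^2+\sum_{j>i}c_{i,j}\Delta_{i,j}+v\max\{1,\rho\}^i\sum_{k=0}^{T-i-1}\rho^k\Bigr\}.$$

Triple (a) with $\epsilon=1$ gives Theorem 1 of Cao et al., with their variance constant $4\gamma\sigma_S^2/\mu$ replaced by $2V$, which is no larger. Triple (b) has $\rho<1$ for every $n$ whenever $\mu>0$.

For the general convex case, let $\bar w_j=\frac1j\sum_{i\le j}w_i^*$. Define the ordering coefficients and the weighted gap by
$$g_j=1-\sum_{l=j}^{T-1}\frac1l,\qquad
\Gamma=\frac1{T-1}\sum_{i<j}g_j\Delta_{i,j}=\frac1{T-1}\sum_{j=2}^T(j-1)\|w_j^*-\bar w_{j-1}\|^2.\tag{2}$$
The last identity is proved in Appendix E.

**Theorem 2.** $\mathbb EF_T\le B\,\Gamma+TU/2$.

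In the range $\tau\le1/\sqrt2$ of Cao et al., this equals $\tau\Gamma+T\tau s^2/8$. Their Theorem 2 has gap coefficients at least $4$ in place of $\tau g_j$, and a variance term at least $T\tau s^2/4$. When all $\Delta_{i,j}=D^2$, their task-gap term is $\gtrsim T^2D^2$ for every choice of their free parameter. Ours is $\tau(T+2)D^2/4$.

We now state the main result. Let $\mathcal F$ be the supremum of $\mathbb EF_T$ over all streams, in all finite dimensions, that satisfy Assumptions 1 and 2 together with $\Delta_{i,j}\le D^2$ and $\|w_t^*\|\le R$. We may assume $D\le2R$.

**Theorem 3 (worst-case forgetting).** For all $T,n\ge2$, $0<\gamma\le1/L$, $0\le\mu\le L/2$, $\sigma_*\ge0$ and $0\le D\le2R$,
$$\boxed{\ \mathcal F\ \asymp\ \underbrace{HD\min\{\Lambda D,\ ND,\ R+TD\}}_{\mathcal G}\ +\ \underbrace{\min\{1,\tau\}\min\{T,1/m\}\;s\min\{s,\ R+\tau Ts\}}_{\mathcal N}.\ }$$
The upper bound also holds for $L/2<\mu\le L$.

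In the convex case we can fix all the gaps. Let $\Delta=(\Delta_{i,j})$ be the squared distances of any $T$ points in a Euclidean space. Let $\mathcal F(\Delta)$ be the supremum of $\mathbb EF_T$ over streams with $\mu=0$ and exactly these gaps, with no restriction on the dimension or on $\|w_t^*\|$.

**Theorem 4 (exact ordering coefficients).** There is a number $B^*\asymp\log(1+\tau)$, depending only on $n$ and $\gamma L$, such that for every $T$ and every $\Delta$,
$$\mathcal F(\Delta)=B^*\,\Gamma\qquad\text{when }\sigma_*=0.$$
For arbitrary $\sigma_*$, we have $\mathcal F(\Delta)\asymp\Lambda\Gamma+T\min\{1,\tau\}s^2$.

Requiring unique minimizers changes none of these suprema. To see this, replace $f_{t,i}$ by $(1-\epsilon)f_{t,i}+\frac{\epsilon L}2\|\cdot-w_t^*\|^2$ and let $\epsilon\to0$.

## 5 Theoretical Interpretations

### 5.1 The impact of data amount

**Strongly convex objectives.** Let $\kappa=L/\mu\ge2$ and $T\ge N$. As $n$ grows with $\gamma$ fixed, the task-gap term passes through four regimes.

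| Range of $\tau=\gamma Ln$ | Order of $\mathcal G/D^2$ |
|---|---|
| $\tau\le1$ | $\kappa$ |
| $1\le\tau\le\kappa/\log_2\kappa$ | $\kappa\log(1+\tau)/\tau$ |
| $\kappa/\log_2\kappa\le\tau\le\kappa$ | $(\kappa/\tau)^2$ |
| $\tau\ge\kappa$ | $1$ |

The noise term is $\mathcal N=\min\{1,\tau\}\gamma\sigma_*^2/\mu$. It grows linearly until $n=1/(\gamma L)$ and is constant afterward. The unbounded growth in $n$ of the earlier bound is therefore not a property of Shuffle SGD.

**General convex objectives.** Here $\mathcal G=TD^2\min\{\Lambda,T+R/D\}$. It grows linearly in $n$ at first, then logarithmically, and finally stops growing. So more data can increase forgetting even when $\sigma_*=0$.

### 5.2 The impact of task similarity

By (2) and Theorem 4, the convex worst case depends on the distance from each new optimum to the mean of the earlier optima. Since $\sum_{l=j}^{T-1}1/l>\ln(T/j)$, the coefficient $g_j$ is negative for $j\le T/e$. Enlarging such a gap while keeping the others fixed strictly lowers the noiseless worst case.

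### 5.3 The impact of task ordering

Consider the example of Cao et al. with $T=6$. One pair of tasks, at positions $1$ and $j$, has squared gap $0.1$. All other pairs have squared gap $1$. Then $\Gamma=2-0.18g_j$.

| $j$ | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|
| $g_j$ | $-17/60$ | $13/60$ | $33/60$ | $48/60$ | $1$ |
| $\Gamma$ | 2.051 | 1.961 | 1.901 | 1.856 | 1.820 |

The task-gap term of their general convex bound is smallest at $j=2$ and largest at $j=6$. The exact worst case has the opposite order. This is a statement about worst-case losses and initial distance, so it does not contradict their experiments on particular networks.

## 6 Conclusion

We determined the worst-case parameter-distance forgetting of single-pass Shuffle SGD up to absolute constants, for both strongly convex and general convex tasks. The key quantity is how far one epoch can move the model for a given amount of progress, and it is logarithmic in $\gamma Ln$. For noiseless convex tasks, the same quantity and a set of harmonic ordering coefficients give the worst case exactly.

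# Supplementary Materials

## A Key Notation and Basic Estimates

Write $h=\gamma L$, $b=1-\gamma\mu$ and $\|X\|_2=(\mathbb E\|X\|^2)^{1/2}$.

When analyzing one task, we condition on its starting point and translate its optimum to $0$. We drop the task index and write $x_0,\dots,x_n$ for the iterates. Let $\pi(k)$ be the sample used at step $k\in\{0,\dots,n-1\}$. Set
$$\xi_k=\nabla f_{\pi(k)}(0),\qquad \psi_k(x)=f_{\pi(k)}(x)-f_{\pi(k)}(0)-\langle\xi_k,x\rangle,$$
$$G_k=\nabla\psi_k(x_k),\qquad S_k=\sum_{j<k}\xi_j.$$
Then $x_{k+1}=x_k-\gamma G_k-\gamma\xi_k$, $\ S_n=0$, and $0\le\psi_k(x)\le\frac L2\|x\|^2$. Sampling without replacement gives
$$\mathbb ES_k=0,\qquad\mathbb E\|S_k\|^2\le\frac{k(n-k)}{n-1}\sigma_*^2\le\frac{n\sigma_*^2}2.\tag{3}$$
The shuffling variance of the task is $\max_k\gamma^{-1}\mathbb E\psi_k(-\gamma S_k)$. By (3), it is at most $\tau\sigma_*^2/4$.

**One step.** Smoothness gives $\|G_k\|^2\le2L\psi_k(x_k)$. Strong convexity gives
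$$\langle G_k,x_k-z\rangle\ge\psi_k(x_k)-\psi_k(z)+\tfrac\mu2\|x_k-z\|^2.$$
Hence, for every $z$,
$$\|x_k-\gamma G_k-z\|^2\le b\|x_k-z\|^2+2\gamma\psi_k(z).\tag{4}$$
The standard inequality $\langle G_k,x_k\rangle\ge\psi_k(x_k)+\|G_k\|^2/(2L)$ for smooth convex functions gives
$$\|x_k-\gamma G_k\|^2\le\|x_k\|^2-2\gamma\psi_k(x_k).\tag{5}$$

The shifted iterates $y_k=x_k+\gamma S_k$ satisfy $y_0=x_0$, $y_n=x_n$ and $y_{k+1}=y_k-\gamma G_k$. Taking $z=u-\gamma S_k$ in (4) yields
$$\|y_{k+1}-u\|^2\le b\|y_k-u\|^2+2\gamma\psi_k(u-\gamma S_k).\tag{6}$$

**Sampling bias.** With $\tilde G_j=G_j-\mu x_j$, we claim that
$$|\mathbb E\langle\xi_k,x_k\rangle|\le\frac{2\gamma\sigma_*}n\sum_{j<k}b^{k-1-j}\|\tilde G_j+\xi_j\|_2.\tag{7}$$

For $j\ge k$, exchangeability gives $\mathbb E\langle\xi_j,x_k\rangle=\mathbb E\langle\xi_k,x_k\rangle$. For $j<k$, let $x^{(j)}$ be the trajectory with positions $j$ and $k$ swapped. Then $\mathbb E\langle\xi_j,x_k\rangle=\mathbb E\langle\xi_k,x_k^{(j)}\rangle$. Since $\sum_j\xi_j=0$,
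$$n\,\mathbb E\langle\xi_k,x_k\rangle=\sum_{j<k}\mathbb E\langle\xi_k,x_k-x_k^{(j)}\rangle.$$

The two trajectories agree up to time $j$. The vectors $x_{j+1}-bx_j$ and $x^{(j)}_{j+1}-bx_j$ both have the law of $-\gamma(\tilde G_j+\xi_j)$. At steps $j+1,\dots,k-1$, both trajectories apply the same gradient maps, each of which is $b$-Lipschitz. Therefore
$$\|x_k-x_k^{(j)}\|_2\le2\gamma b^{k-1-j}\|\tilde G_j+\xi_j\|_2,$$
and Cauchy–Schwarz proves (7).

Every task is in particular convex, so (4), (6) and (7) may also be applied with $\mu=0$ and $b=1$.

## B Proof of Proposition 1

Unrolling (6) with $u=0$ gives the branch with $2\sigma_S^2$.

For the other branch, write $x_{k+1}=bx_k-\gamma(\tilde G_k+\xi_k)$. The function $\psi_k-\frac\mu2\|\cdot\|^2$ is convex and $(L-\mu)$-smooth, and $\gamma(L-\mu)\le b$. Cocoercivity therefore gives $b\langle\tilde G_k,x_k\rangle\ge\gamma\|\tilde G_k\|^2$. Thus
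$$\|x_{k+1}\|_2^2\le b^2\|x_k\|_2^2-2\gamma^2\|\tilde G_k\|_2^2+2\gamma b\,|\mathbb E\langle\xi_k,x_k\rangle|+\gamma^2\|\tilde G_k+\xi_k\|_2^2.$$

Put $\omega_k=b^{n-1-k}$, $X^2=\gamma^2\sum_k\omega_k^2\|\tilde G_k\|_2^2$ and $Y^2=\gamma^2\sigma_*^2\sum_k\omega_k^2$. Multiply the last inequality by $\omega_k^2$ and sum over $k$. By (7), the identity $\omega_k^2b^{k-j}=\omega_k\omega_j$ and Cauchy–Schwarz, the bias terms total at most
$$\frac4n\Bigl(\gamma\sigma_*\sum_k\omega_k\Bigr)\Bigl(\gamma\sum_j\omega_j\|\tilde G_j+\xi_j\|_2\Bigr)\le4Y(X+Y).$$
Consequently
$$\|x_n\|_2^2\le a^2\|x_0\|^2-2X^2+4Y(X+Y)+(X+Y)^2\le a^2\|x_0\|^2+14Y^2.$$
Since $a^2\le a$ and $\omega_k^2\le\omega_k$, the claim follows. ∎

## C Proof of Proposition 2

Let $E_k=2\gamma\,\mathbb E\psi_k(x_k)$ and $E=\sum_kE_k$, so that $\gamma^2\|G_k\|_2^2\le hE_k\le E_k$. By (7) with $\mu=0$,
$$2\gamma|\mathbb E\langle\xi_k,x_k\rangle|\le\frac4n\,s(\sqrt E+s).\tag{8}$$
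For any $z$,
$$\|x_{k+1}-z\|^2=\|x_k-\gamma G_k-z\|^2-2\gamma\langle\xi_k,x_k-z\rangle+2\gamma^2\langle\xi_k,G_k\rangle+\gamma^2\|\xi_k\|^2.\tag{9}$$
The last two terms together have expectation at most $\zeta_k:=2\gamma\sigma_*\sqrt{E_k}+\gamma^2\sigma_*^2$. Moreover, $\sum_k\zeta_k\le2s\sqrt E+s^2$.

**Step 1: progress toward the optimum.** Sum (9) with $z=0$, and use (5) and (8):
$$\|x_n\|_2^2\le\|x_0\|^2-E+6s\sqrt E+5s^2\le\|x_0\|^2-E/2+23s^2.\tag{10}$$

**Step 2: movement over an interval.** Given the first $j$ samples, all later positions have the same conditional law. So for $i\ge j$,
$$2\gamma\,\mathbb E\psi_i(x_j)=E_j,\qquad\mathbb E\langle\xi_i,x_j\rangle=\mathbb E\langle\xi_j,x_j\rangle.$$
Sum (9) with $z=x_j$ over steps $j,\dots,k-1$, and use (4) and (8):
$$\|x_k-x_j\|_2^2\le(k-j)E_j+\frac{8(k-j)}n\,s(\sqrt E+s)+\sum_{i=j}^{k-1}\zeta_i.\tag{11}$$

**Step 3: logarithmically many intervals.** Let $p=\lceil1/h\rceil\le n$ and $Q=\lfloor\log_2(1+n/p)\rfloor$. Then $1\le Q\le\Lambda$. For $0\le l<Q$, let $j_l$ minimize $E_j$ over the block
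$$I_l=\{j:(2^l-1)p\le j<(2^{l+1}-1)p\},$$
and set $j_Q=n$. Since $j_{l+1}-j_l\le3|I_l|$, we have $\sum_l(j_{l+1}-j_l)E_{j_l}\le3E$. Hence (11) gives
$$\sum_{l<Q}\|x_{j_{l+1}}-x_{j_l}\|_2^2\le3E+10s\sqrt E+9s^2.$$

For the initial interval, $j_0<1/h$ and (3) give
$$\|x_{j_0}-x_0\|_2\le\sqrt{j_0hE}+s\le\sqrt E+s.$$
Cauchy–Schwarz over the $Q+1\le2\Lambda$ intervals now yields
$$\|x_n-x_0\|_2^2\le2\Lambda\bigl(4E+12s\sqrt E+10s^2\bigr)\le2\Lambda(5E+46s^2).$$
Divide by $20\Lambda$ and add (10). ∎

## D Proofs of Lemmas 1 and 2

We prove Lemma 2 first, because Lemma 1(b) uses it.

**Lemma 2.** Suppose $\tau\le1$. By (6) and (3),
$$\|x_n-u\|_2^2\le\|x_0-u\|^2+h\sum_{k<n}\bigl(\|u\|^2+\gamma^2\|S_k\|_2^2\bigr).$$
Since $\sum_k\|S_k\|_2^2\le n(n+1)\sigma_*^2/6\le n^2\sigma_*^2/4$, this gives the claim.

For $\tau>1$, use the identity
$$\|w_t-u\|^2-\|w_{t-1}-u\|^2=\|w_t-w_t^*\|^2-\|w_{t-1}-w_t^*\|^2+2\langle w_t-w_{t-1},w_t^*-u\rangle.\tag{12}$$
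The last term is at most $\|w_t-w_{t-1}\|^2/B+B\|w_t^*-u\|^2$. Apply Proposition 2. ∎

**Lemma 1.** Put $\delta=\|w_t^*-u\|$. For (a), follow Cao et al. and apply
$$\|x+y\|^2\le(1+\epsilon)\|x\|^2+(1+1/\epsilon)\|y\|^2$$
once before and once after Proposition 1.

For (b), let $u'=2u-w_t^*$. For every $w$,
$$\|w-u\|^2=\tfrac12\|w-u'\|^2+\tfrac12\|w-w_t^*\|^2-\delta^2.$$
Averaging Lemma 2 at $u'$ with Proposition 1 therefore gives
$$\|w_t-u\|_2^2\le\|w_{t-1}-u\|_2^2-\frac{1-a}2\|w_{t-1}-w_t^*\|_2^2+2B\delta^2+\frac{U+V}2.$$
To finish, use $\|w_{t-1}-w_t^*\|^2\ge\frac12\|w_{t-1}-u\|^2-\delta^2$, the bound $1-a\le\min\{1,\tau\}\le B$, and (1). ∎

## E Proofs of Theorems 1 and 2

**Theorem 1.** We unroll as Cao et al. do. Lemma 1 with $u=w_i^*$ gives
$$\mathbb E[K_i(w_T)-K_i(w_i)]\le(\rho^{T-i}-1)\mathbb EK_i(w_i)+\sum_{j>i}\rho^{T-j}(\beta\Delta_{i,j}+v).$$
If $\rho\le1$, drop the first term and average over $i$.

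If $\rho>1$, substitute
$$\mathbb EK_i(w_i)\le\rho^i\|w_i^*\|^2+\sum_{k\le i}\rho^{i-k}(\beta\Delta_{k,i}+v).$$
A pair $i<j$ then receives weight $\beta\rho^{T-j}$ from task $i$ and weight $\beta(\rho^{T-i}-\rho^{j-i})$ from task $j$. The noise terms of task $i$ add up to $v\sum_{k=i}^{T-1}\rho^k$. ∎

**Theorem 2.** The function $\sum_{i<j}K_i(w)$ differs from $(j-1)\|w-\bar w_{j-1}\|^2$ by a constant. Telescoping each term of $F_T$ therefore gives
$$F_T=\frac1{T-1}\sum_{j=2}^T(j-1)\bigl(\|w_j-\bar w_{j-1}\|^2-\|w_{j-1}-\bar w_{j-1}\|^2\bigr).\tag{13}$$
Apply Lemma 2 to task $j$ with $u=\bar w_{j-1}$.

The identity in (2) follows by summing over $j$ the variance decomposition
$$(j-1)\|w_j^*-\bar w_{j-1}\|^2=\sum_{i<j}\Delta_{i,j}-\frac1{j-1}\sum_{i<k<j}\Delta_{i,k}.\qquad∎$$

## F Proof of Theorem 3

### F.1 Upper bound

**The case $R+\tau Ts\ge s$.** Here $\mathcal N=\min\{1,\tau\}\min\{T,1/m\}s^2$. By (1), $HV\lesssim\mathcal N$. If $m\le1$, then also $HU\lesssim\mathcal N$. We have $1-a\ge1-e^{-m}\ge1/(2N)$. Whenever $\rho\le1$, Theorem 1 gives
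$$\mathbb EF_T\le(\beta D^2+v)\min\{T,1/(1-\rho)\}.\tag{14}$$
Triple (a) always has $\beta\le6/\epsilon$. We treat the three entries of the minimum in $\mathcal G$.

- *The entry $ND$.* We may assume $\mu>0$. Take triple (a) with $\epsilon=(1-a)/8$. Then $1-\rho\ge\frac58(1-a)$ and $\beta\le96N$. By (14), $\mathbb EF_T\lesssim HND^2+\mathcal N$.
- *The entry $\Lambda D$.* If $m\le1$, triple (b) and (14) give $\mathbb EF_T\lesssim H\Lambda D^2+\mathcal N$. If $m>1$, then $N=1\le\Lambda$ and the previous bound suffices.
- *The entry $R+TD$.* This matters only if $D>0$ and $T<N$, so that $H=T$. Take triple (a) with $\epsilon=D/(R+TD)\le1/T$. Then $\max\{1,\rho\}^T\le e^2$, $(\rho^T-\rho^i)_+\lesssim\epsilon T$ and $c_{i,j}\lesssim1/\epsilon$. Theorem 1 gives
$$\mathbb EF_T\lesssim\epsilon TR^2+TD^2/\epsilon+TV\lesssim TD(R+TD)+\mathcal N.$$

**The case $R+\tau Ts<s$.** Now $R<s$, $\tau T<1$ and $\mathcal N=\tau Ts(R+\tau Ts)$. Concatenate the shifted iterates of all tasks, in the original coordinates. Smoothness and (3) give
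$$\|y_{k+1}\|_2\le\|y_k\|_2+h\bigl(\|y_k\|_2+s+R\bigr).$$
Since the sequence starts at $0$, we get $\|w_t\|_2\le2s(e^{\tau T}-1)\le4\tau Ts$ for all $t$. Finally,
$$K_i(w_T)-K_i(w_i)\le\|w_T\|^2+2R(\|w_T\|+\|w_i\|),$$
so $\mathbb EF_T\le16\mathcal N$.

### F.2 A task that rotates the model

For the rest of Appendix F, $\mu\le L/2$. In particular $b\ge1/2$ and $a\ge e^{-2m}$. A *noiseless task with loss $f$* has all $n$ components equal to $f$.

**Lemma 3.** Let $\tau>1$ and $0<\varphi\le1$. There is $Z\in\mathbb C$ with
$$a\,e^{-192\varphi^2/\Lambda}\le|Z|\le1,\qquad\operatorname{Im}Z\ge|Z|\varphi/25,$$
and with the following property. For every $x\in\mathbb C=\mathbb R^2$, some noiseless task satisfying Assumption 1, with optimum $0$, maps $x$ to $Zx$.

*Proof.* By rotation and scaling, it suffices to treat $x=(1,0)$ and to let $Z$ be the final iterate. Put $Q=\lfloor\Lambda\rfloor\ge\Lambda/2$ and $\epsilon=\varphi/Q$, and use
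$$f(z,y)=\frac\mu2(z^2+y^2)+\frac L{16}\sum_{l=1}^Q2^{-l}(l\epsilon z-y)_+^2.$$
This function is $\mu$-strongly convex and $(\mu+L/4)$-smooth, and it is minimized at $0$. Its gradient steps are nonexpansive, so $|Z|\le1$.

Suppose that $z>0$ and that the slope $\vartheta=y/z$ lies in $[0,\varphi]$. With $\lambda_l=h2^{-l}/8$, define
$$P=\sum_l\lambda_l(l\epsilon-\vartheta)_+,\qquad P'=\sum_l\lambda_l(l\epsilon-\vartheta)_+^2.$$
One step gives $y^+=z(b\vartheta+P)$ and $z^+=z(b-P'-\vartheta P)$. We have $P'+\vartheta P\le P\le(\varphi-\vartheta)/8$. Hence $z^+>0$ and
$$P\le\vartheta^+-\vartheta=\frac{P+\vartheta(P'+\vartheta P)}{b-P'-\vartheta P}\le\frac{16}3P\le\varphi-\vartheta.$$
So the slope stays in $[0,\varphi]$, and the sum of $P$ over all steps is at most $\varphi$.

*Angle.* We have $P\ge\lambda_Q(\varphi-\vartheta)$. Since $2^Q\le2\tau$, we also have $n\lambda_Q\ge1/16$. The final slope is therefore at least $(1-e^{-1/16})\varphi\ge\varphi/17$. It is at most $1$, so $\operatorname{Im}Z/|Z|\ge\varphi/25$.

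*Radius.* The positive values of $l\epsilon-\vartheta$ have the form $\epsilon(i+\alpha)$ for consecutive $i=0,1,\dots$, where $\alpha\in(0,1]$. Their weights are proportional to $2^{-i}$. If there is at most one such value, then $P'\le\epsilon P$. Otherwise
$$\frac{P'}P\le\epsilon\,\frac{\sum_{i\ge0}2^{-i}(i+1)^2}{1/2}=24\epsilon.$$
Thus the sum of $P'$ over all steps is at most $24\epsilon\varphi\le48\varphi^2/\Lambda$. For the current point $x=(z,y)$,
$$\frac{\|x^+\|}{\|x\|}\ge\frac{\langle x^+,x\rangle}{\|x\|^2}=b-\frac{P'}{1+\vartheta^2}\ge b(1-2P')\ge b\,e^{-4P'}.$$
Multiplying over the $n$ steps completes the proof. ∎

### F.3 Streams that push the model outward

We allow an arbitrary initial point and translate it to $0$ afterward. An *idle task* is noiseless, with loss $\frac\mu2\|w\|^2$ and optimum $0$. The vectors $e_0,e_1,\dots$ are orthonormal.

We first record a simple bound. Start at $0$, run $T-1$ idle tasks, and finish with the noiseless loss $\frac L2\|w-\frac D4e_0\|^2$. This gives
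$$\mathcal F\ge(1-e^{-1})^2D^2/16\qquad\text{if }\tau>1.\tag{15}$$

**Lemma 4.** Let $m\le1$, and consider any of these three cases:

(i) $\tau\le1$ and $A=D/4$;

(ii) $\tau\le1$ and $A=s$;

(iii) $\tau>1$ and $A=D/4$.

Let $0<\varphi\le\min\{1,\Lambda,\sqrt{\Lambda/H}\}$ and $\lambda=m+\varphi^2/\Lambda$. Let $r\in[0,R]$ satisfy $r\lambda\le2\varphi A$, with $r=0$ unless $mT\le1$. Then
$$\mathcal F\gtrsim H\varphi A\,(r+H\varphi A).$$

*Proof.* Assume $A>0$. Put $J=\lceil H/2\rceil\le H$ and $z_0=\eta r$, where $\eta\le1/16$ is an absolute constant chosen below.

In each case we construct $J$ tasks, started at $z_0e_0$. Write $w_t$ for their outputs and $r_t=\|w_t\|_2$. Let $J'\in\{1,\dots,J\}$ maximize $r_t$. We will verify two properties, with absolute constants $c,C>0$ that do not depend on $\eta$.

- **(P1)** There are numbers $z_t\in[0,r_t]$ with $z_t\ge e^{-C\lambda}z_{t-1}+c\varphi A$.
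- **(P2)** For $1\le i<J'$, the quantity $\mathbb E[K_i(w_{J'})-K_i(w_i)]$ is nonnegative in cases (i) and (ii), and at least $-A^2$ in case (iii).

**Case (i).** Let $\epsilon=\varphi/\tau\le1$ and $\nu_t=e_t+\epsilon e_0$. Task $t$ is the noiseless quadratic with optimum $Ae_t$ and Hessian
$$\mu I+(L-\mu)\frac{\nu_t\nu_t^\top}{1+\epsilon^2}.$$
Put $z_t=\langle w_t,e_0\rangle$ and $\theta=(a-(1-h)^n)/(1+\epsilon^2)$. Since $w_{t-1}\perp e_t$,
$$w_t=aw_{t-1}+(1-a)Ae_t+\theta(A-\epsilon z_{t-1})\nu_t,\qquad z_t=(a-\theta\epsilon^2)z_{t-1}+\theta\epsilon A.$$

Let $\alpha=(1-h/2)^n\in[1/2,e^{-\tau/2}]$. Then $a-(1-h)^n\ge\alpha(1-\alpha)\ge\tau/6$, so $\tau/12\le\theta\le\tau$. Also $a\ge1/2$ and $\theta\epsilon^2\le a/2$, so
$$a-\theta\epsilon^2\ge e^{-2m-4\tau\epsilon^2}\ge e^{-4\lambda}.$$
This proves (P1).

The hypothesis $r\lambda\le2\varphi A$ implies $\epsilon z_0\le A$, and the recursion preserves $\epsilon z_t\le A$. Hence the $e_i$ coordinate is nonnegative after task $i$. Each later task multiplies it by $a$. Therefore
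$$K_i(w_{J'})-K_i(w_i)=r_{J'}^2-r_i^2-2A\langle w_{J'}-w_i,e_i\rangle\tag{16}$$
is nonnegative, which is (P2).

**Case (ii).** Let $\epsilon=\varphi/\tau$ and $p=\lfloor n/2\rfloor$. Choose numbers $\chi_1,\dots,\chi_n$ of which $p$ equal $\sigma_*$, another $p$ equal $-\sigma_*$, and the remaining one, if any, is $0$. In the coordinates $w=ze_0+ye_1$, every task has components
$$f_i(z,y)=\frac\mu2(z^2+y^2)+\frac L8\bigl[(y-\epsilon z)_+^2+(-y-\epsilon z)_+^2\bigr]+\chi_iy.$$
These satisfy Assumptions 1 and 2 with optimum $0$. Property (P2) follows from the choice of $J'$.

Write $(z^k,y^k)$ for the iterates within one task. Starting from $z^0\ge0$,
$$z^{k+1}=bz^k+\frac{h\epsilon}4(|y^k|-\epsilon z^k)_+\ge0,\qquad|y^{k+1}-y^k+\gamma\chi_{\pi(k)}|\le h|y^k|.\tag{17}$$
For $k<p$, the second relation implies
$$\gamma\Bigl|\sum_{j=k}^{k+p-1}\chi_{\pi(j)}\Bigr|\le|y^k|+|y^{k+p}|+h\sum_{j<n}|y^j|.$$
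Put $\Sigma=\sum_{k<n}\mathbb E|y^k|$ and $S=\sum_{j<p}\chi_{\pi(j)}$. Taking expectations and summing over $k<p$ gives $p\gamma\,\mathbb E|S|\le2\Sigma$.

To bound $\mathbb E|S|$, pair each positive $\chi_i$ with a negative one, and condition on the unordered positions of every pair. Then $S/\sigma_*$ is a sum of $M$ independent signs, where $M\le p$ counts the pairs with exactly one member among the first $p$ positions. Such a sum has mean absolute value at least $\sqrt{M/2}$ (Khinchin's inequality; Szarek, 1976). Also
$$\mathbb EM=p\cdot\frac{2p(n-p)}{n(n-1)}\ge\frac p2.$$
Hence $\mathbb E|S|\ge\sigma_*\mathbb EM/\sqrt{2p}\ge\sigma_*\sqrt{p/8}$, and so $\Sigma\gtrsim ns$.

Let $\tilde b=b-h\epsilon^2/4$. Since $h=\tau/n\le1/2$, we have $\tilde b\ge1/2$ and $\tilde b^n\ge e^{-2\lambda}\ge e^{-4}$. The first relation in (17) gives $z^{k+1}\ge\tilde bz^k+\frac{h\epsilon}4|y^k|$. With $z_t=\mathbb E\langle w_t,e_0\rangle$, we obtain
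$$z_t\ge\tilde b^n\bigl(z_{t-1}+h\epsilon\Sigma/4\bigr).$$
Since $h\epsilon n=\varphi$, this proves (P1).

**Case (iii).** Task $t$ has optimum $Ae_t$. Identify the plane spanned by $w_{t-1}/r_{t-1}$ and $e_t$ with $\mathbb C$, sending these vectors to $1$ and $\mathrm i$. If $r_{t-1}=0$, use $e_0$ as the first vector. On this plane use the task of Lemma 3, centered at the optimum. On the orthogonal complement use $\frac\mu2\|\cdot\|^2$. Then
$$w_t=Zr_{t-1}+\mathrm iA(1-Z).$$
Projecting onto the direction $Z/|Z|$ gives
$$r_t\ge|Z|r_{t-1}+A\operatorname{Im}Z/|Z|.$$
So (P1) holds with $z_t=r_t$.

For (P2), note that
$$0\le r_{i-1}\operatorname{Im}Z+A(1-\operatorname{Re}Z)=\langle w_i,e_i\rangle\le r_i.$$
The projection of $w_{J'}$ onto $\operatorname{span}(e_0,\dots,e_i)$ is a multiple $\alpha w_i$ with $|\alpha|\le r_{J'}/r_i$. Hence $\langle w_{J'}-w_i,e_i\rangle\le\delta$, where $\delta=r_{J'}-r_i\ge0$. The right side of (16) is then at least $\delta^2-2A\delta\ge-A^2$.

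**Assembling the stream.** We have $H\lambda\le2$ and $H\lambda z_0\le2\eta H\varphi A$. Iterating (P1) gives
$$r_{J'}\ge z_J\ge z_0+(c_1-2C\eta)H\varphi A,\qquad c_1=ce^{-2C}/2.$$

Start at $\bar ze_0$, where $\bar z=a^{-(T-J')}z_0$. Run $T-J'$ idle tasks, which bring the model to $z_0e_0$. Then run the first $J'$ constructed tasks.

If $r=0$, then $\bar z=0$. Otherwise $mT\le1$ and $H=T$, so $\bar z\le e^{2mT}z_0\le(1+7mT)z_0$. In both cases
$$\eta r\le\bar z\le z_0+14\eta H\varphi A,\qquad\bar z\le R/2.$$
Every optimum has norm at most $D/4\le R/2$. So the gaps are at most $D$, and all optima lie within $R$ of the initial point.

Choose $\eta$ so small that $(2C+14)\eta\le c_1/2$. Then $r_{J'}\ge\bar z+c_1H\varphi A/2$. The expected forgetting of each idle task is at least
$$r_{J'}^2-\bar z^2\gtrsim H\varphi A(r+H\varphi A).$$
Idle tasks make up at least half of the first $T-1$ tasks, and (P2) covers the others. In case (iii), the possible loss of $A^2$ is absorbed because $A^2\lesssim\mathcal F$ by (15). ∎

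### F.4 Choice of parameters

It suffices to prove $\mathcal F\gtrsim\mathcal G$ and $\mathcal F\gtrsim\mathcal N$ separately.

**Both terms when $\tau\le1$.** Here $H=\min\{T,1/m\}$. Apply Lemma 4 in cases (i) and (ii).

- If $\tau H\ge1$, take $\varphi=\sqrt{\tau/H}$ and $r=0$.
- If $\tau H<1$, then $H<1/\tau\le N$, so $H=T$ and $mT\le1$. Take $\varphi=\tau$ and $r=\min\{R,A\}$.

Either choice gives $\mathcal F\gtrsim\tau HA\min\{A,R+\tau TA\}$. For $A=s$ this is $\mathcal N$. For $A=D/4\le R$ it is $\tau HD^2/16\ge\mathcal G/16$.

**The gap term when $\tau>1$.** Assume $D>0$. If $m>1$, then $\mathcal G=D^2$ and (15) suffices. Otherwise put $M=\min\{\Lambda,N,T+R/D\}$, so that $\mathcal G=HMD^2$. Apply Lemma 4 in case (iii).

- If $M\le H$, take $\varphi=\sqrt{M/H}$ and $r=0$.
- If $M>H$, then $H=T$, $mT\le1$ and $\Lambda>H$. Take $\varphi=1$ and $r=(M-T)A\le R$. This is allowed because $r\lambda\le MA(1/N+1/\Lambda)\le2A$.

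Either choice gives $\mathcal F\gtrsim HMA^2$.

**The noise term when $\tau>1$.** Here $\mathcal N=\min\{T,1/m\}s^2$.

If $m\le1/2$, restrict to losses with smoothness $L'=1/(\gamma n)\in[2\mu,L]$. The case $\tau=1$, proved above, gives $\mathcal F\gtrsim\mathcal N$.

If $m>1/2$, start at $0$ and run $T-1$ idle tasks. Finish with the components $\frac\mu2y^2+\chi_iy$, where the $\chi_i$ have mean $0$ and mean square $\sigma_*^2$. Let $\bar b=\frac1n\sum_{k<n}b^k$ and $p=\lfloor n/2\rfloor\ge n/3$. Then
$$\mathbb EF_T=\frac{n\gamma^2\sigma_*^2}{n-1}\sum_{k<n}(b^k-\bar b)^2\ge\frac{\gamma^2\sigma_*^2}2\sum_{k<p}(b^k-b^{k+p})^2\ge(1-e^{-1/6})^3\,\frac{\gamma\sigma_*^2}{4\mu}.$$
Since $\gamma\sigma_*^2/\mu=s^2/m\ge\mathcal N$, Theorem 3 is proved. ∎

## G Proof of Theorem 4

**The constant.** Consider any $n$ convex $L$-smooth components with common minimizer $0$, and any starting point $x_0$. Put
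$$d=\mathbb Ex_n-x_0,\qquad\mathcal E=\|x_0\|^2-\mathbb E\|x_n\|^2.$$
By (12), Lemma 2 says that $2\langle d,\delta\rangle-\mathcal E\le B\|\delta\|^2$ for every vector $\delta$. Equivalently, $\|d\|^2\le B\mathcal E$. Define $B^*$ as the supremum of $\|d\|^2/\mathcal E$ over all such instances with $d\ne0$. It depends only on $n$ and $\gamma L$, and $B^*\le B\le20\Lambda$.

For $\tau\le1$, the loss $\frac L2x^2$ gives $B^*\ge(1-e^{-\tau})/2\ge\tau/4$. For $\tau>1$, Lemma 3 with $\mu=0$ and $\varphi=1$ gives
$$\|d\|=|1-Z|\ge1/25,\qquad\mathcal E=1-|Z|^2\le384/\Lambda.$$
Hence $B^*\asymp\Lambda\asymp\log(1+\tau)$.

When $\sigma_*=0$, the same equivalence shows that Lemma 2 holds with $B^*$ in place of $B$. Then (13) gives $\mathcal F(\Delta)\le B^*\Gamma$.

For the reverse inequality, fix an instance with ratio $\beta=\|d\|^2/\mathcal E>0$. We show that $\mathcal F(\Delta)\ge\beta\Gamma$.

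**Step 1: removing the randomness.** Take one copy of the space for each permutation $\varsigma$ of the samples. On the product space, define
$$\hat f_i(\hat x)=\sum_\varsigma f_{\varsigma(i)}(\hat x^\varsigma),$$
and start every copy at $x_0$. These components are convex and $L$-smooth. Whichever order is drawn, the copies run all $n!$ orders once each.

Let $e$ be the unit vector in the direction $(d,\dots,d)$. For every order,
$$\langle\hat x_n-\hat x_0,e\rangle=\sqrt{n!}\,\|d\|,\qquad\|\hat x_0\|^2-\|\hat x_n\|^2=n!\,\mathcal E.$$
The rescaling $\hat f_i\mapsto c^2\hat f_i(\cdot/c)$, $\hat x_0\mapsto c\hat x_0$ preserves smoothness and multiplies the trajectory by $c$. So for any $\ell>0$ we can arrange that, for every order,
$$\langle\hat x_n-\hat x_0,e\rangle=\beta\ell,\qquad\|\hat x_0\|^2-\|\hat x_n\|^2=\beta\ell^2.\tag{18}$$

**Step 2: realizing the given gaps.** Let $p_1,\dots,p_T$ realize $\Delta$, and put $\delta_j=p_j-\frac1{j-1}\sum_{i<j}p_i$ for $j\ge2$. When $\delta_j\ne0$, take the instance (18) with $\ell=\|\delta_j\|$. Call its components $\hat f_i^{(j)}$, and write its starting point as $\alpha_je+o_j$ with $o_j\perp e$. When $\delta_j=0$, set $o_j=0$.

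Use coordinates $w=(y,z,q_2,\dots,q_T)$. Here $y$ lies in the space of the $p_j$, $z$ is real, and each $q_j$ lies in a separate copy of $e^\perp$. The optima are $w_j^*=(p_j,0,\dots,0)$. The initial point is $(0,\zeta,o_2,\dots,o_T)$, where $\zeta$ is large.

Task 1 and all tasks with $\delta_j=0$ have zero loss. For the other tasks, set
$$\nu_j=\Bigl(\cos\theta_j\frac{\delta_j}{\|\delta_j\|},\ \sin\theta_j\Bigr),\qquad f_{j,i}(w)=\hat f_i^{(j)}\bigl(\langle\nu_j,(y-p_j,z)\rangle e+q_j\bigr).$$
Since $\nu_j$ is a unit vector, these losses are convex and $L$-smooth, and they are minimized at $w_j^*$.

We choose $\theta_j$ inductively so that $\langle\nu_j,(y-p_j,z)\rangle=\alpha_j$ when task $j$ begins. The task then runs the instance (18). It moves $(y,z)$ by exactly $\beta\|\delta_j\|\nu_j$ and changes no $q_k$ with $k\ne j$. Thus $(y,z)$ is deterministic at task boundaries, with $y=O(1)$ and $z=\zeta+O(1)$ as $\zeta\to\infty$. By the intermediate value theorem, a suitable $\theta_j=O(1/\zeta)$ exists at every stage.

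By (12) and (18),
$$\|w_j-\bar w_{j-1}\|^2-\|w_{j-1}-\bar w_{j-1}\|^2=\beta\|\delta_j\|^2(2\cos\theta_j-1).$$
Substitute this into (13), translate the initial point to $0$, and let $\zeta\to\infty$. We obtain $\mathcal F(\Delta)\ge\beta\Gamma$. Taking the supremum over instances gives $\mathcal F(\Delta)=B^*\Gamma$ when $\sigma_*=0$.

**Step 3: noise.** For arbitrary $\sigma_*$, Theorem 2 gives the upper bound, and Step 2 gives $\mathcal F(\Delta)\gtrsim\Lambda\Gamma$.

Theorem 3 with $\mu=0$, $D=0$ and $R=s$ provides a stream with $\mathbb EF_T\gtrsim T\min\{1,\tau\}s^2$. Append coordinates on which the losses do not depend, and let the optimum of task $j$ equal $p_j$ in those coordinates. The new stream has gaps $\Delta$ and the same forgetting. ∎

## H Limitations

The results concern forgetting in parameter distance, for constant-stepsize Shuffle SGD on fixed datasets without replay. They do not cover population losses or non-convex models, and we report no experiments.

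The lower bound in Theorem 3 assumes $L\ge2\mu$. It treats $\sigma_*$ as an upper bound on the noise of each task, and its task-gap constructions use dimension of order $H$. The absolute constants are not optimized.

Theorem 4 allows arbitrary dimension and initial distance, and it determines the scalar $B^*$ only up to a constant factor. Finding the exact worst case for a fixed gap matrix remains open under strong convexity, and also when the initial distance is bounded.
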